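# Dual Weak Solutions, Removable Singularities of Subharmonic Functions, and the Density of $H^\infty$ in Bergman Spaces

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

A boundary value problem of mechanics can often be approached from two sides. One may minimize an energy over functions which obey the boundary conditions, or a complementary energy over functions which obey the interior conditions. If the trial functions must be regular up to the boundary, neither minimum need be attained. Each method then defines a weak solution, the limit of its minimizing sequences, and one wants to know whether the two describe the same state. Moreau [1] posed this question in a pre-Hilbert space and gave abstract conditions for agreement. He verified them for an obstacle problem from the theory of cavitation, with continuous gradient fields in a very smooth domain.

Dirichlet's problem shows what may happen in other domains. Let $\Omega$ be a disc slit along a segment. A $C^1$ function on the plane which is harmonic in $\Omega$ is also harmonic across the slit, so the dual method solves the problem for the unslit disc. We shall see that the same method gives the right answer when the slit is a Koch arc.

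We settle the question, for Dirichlet's problem and for Moreau's, in every bounded open set $\Omega\subset\mathbb R^n$, $n\ge2$. The trial functions are restrictions to $\Omega$ of functions of class $X$ on $\mathbb R^n$, where $X$ is either $C^1$ or Lip. Call a Borel set *null* if its compact subsets are removable for harmonic functions of class $X$. Let $\operatorname{cap}^X_r$ be the $W^{1,r}$-capacity computed with null sets disregarded. There are three results.

1. The primal method imposes the boundary condition quasi-everywhere, whereas the dual method imposes it only outside a null set (paragraph 4. c). The two agree for all data if and only if, with $r=2$,
$$\int_0^1\Big(\frac{\operatorname{cap}^X_r(B(x,t)\setminus\Omega)}{t^{\,n-r}}\Big)^{1/(r-1)}\frac{dt}t=\infty\quad\text{for quasi-every }x\in\partial\Omega. \tag{1.1}$$

2. Let $n=2$, $1<p<\infty$ and $r=p/(p-1)$. Condition (1.1) with $X=\mathrm{Lip}$ is necessary and sufficient for the bounded analytic functions to be dense in the Bergman space $L^p_a(\Omega)$. With $X=C^1$ it plays the same part for the analytic functions continuous on $\overline\Omega$. Both properties are invariant under bi-Lipschitz maps of the plane. For $p=2$ the first is also a conformal invariant of bounded open sets (paragraph 5. b).

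3. A compact subset of $\mathbb R^n$ is removable for Lipschitz *subharmonic* functions if and only if it is removable for Lipschitz harmonic functions. The same holds for $C^1$ functions (paragraph 3. e).

The third result is needed because Moreau's dual trial functions are subharmonic. Its difficulty is that the Riesz measure may a priori have infinite mass near the set, so a cut-off function must not exceed $1$ by any amount. We show that this constraint changes the Lipschitz harmonic capacity by at most a dimensional factor.

Approximation by functions harmonic or analytic in a *neighborhood* of $\overline\Omega$ was characterized by Keldysh [1], Havin [1], Bagby [1] and Hedberg [2]. Our criterion follows their pattern, and reduces to theirs in Special Case 1 below. Sufficient conditions for the density of $H^\infty$, covering simply connected domains, go back to Hedberg [1]. Removable sets for Hölder continuous subharmonic functions are governed by Hausdorff measures (Shapiro [1]). In the Lipschitz and $C^1$ classes, the harmonic problem was solved by Tolsa [1], [2], Volberg [1] and Ruiz de Villa–Tolsa [1], and we rely on their theorems. We know of no earlier solution of the subharmonic problem in these classes, nor of a criterion for the density of $H^\infty$ valid in all bounded open sets.

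Section 2 recalls the facts used, and Section 3 treats removability. The weak solutions are identified in Section 4 and compared in Section 5.

## §2. Elements of the Theory of Capacities.

### 2. a. Notation.

Put $d=n-1$. Let $N$ be the usual fundamental solution of $\Delta$ and $k=\nabla N$. We write $\mathcal D$ for the real test functions, and $q_t$ for the mollification of $q$ at scale $t$ by a nonnegative radial kernel. Constants $C,C_0,C_1$ depend only on $n$.

Lip is the class of real Lipschitz functions on $\mathbb R^n$, and $C^1$ denotes the subclass with uniformly continuous gradient. A compact set $E$ is *$X$-removable* if every $q\in X$ harmonic off $E$ is harmonic everywhere. The Lipschitz harmonic capacity (Paramonov [1]) is, up to normalization,
$$\kappa(E)=\sup\{\langle\Delta q,1\rangle:\ \|\nabla q\|_\infty\le1,\ \operatorname{supp}\Delta q\subset E\}.$$
It vanishes exactly on the Lip-removable sets.

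### 2. b. Admissible measures.

A compactly supported positive measure $\mu$ is *Lip-admissible with constant $a$* if $\mu(B(x,t))\le at^d$ for all $x,t$, and the operators
$$h\mapsto\int_{|x-y|>t}k(x-y)h(y)\,d\mu(y),\qquad t>0,$$
have norm at most $a$ on $L^2(\mu)$. It is *$C^1$-admissible* if moreover $t^{-d}\mu(B(x,t))\to0$ as $t\to0$, for every $x$. Restrictions of admissible measures are admissible. Let $\mathcal M_X$ be the convex cone of compactly supported positive measures $\mu$ with $N*\mu\in X$.

**(A)** (Tolsa [1], [2]; Volberg [1]; Ruiz de Villa–Tolsa [1].) *For compact $E$ the following are equivalent: $E$ is not $X$-removable; $E$ carries a nonzero $X$-admissible measure; $E$ carries a nonzero element of $\mathcal M_X$. Moreover $\kappa(E)$ is comparable to the supremum of the masses of the measures on $E$ which are Lip-admissible with constant $1$. For $n=2$, the Lip-removable (resp. $C^1$-removable) sets are those removable for bounded (resp. continuous) analytic functions.*

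**(B)** (David–Mattila [1]; Nazarov–Tolsa–Volberg [1].) *A compact set of finite $\mathcal H^d$ measure is Lip-removable if and only if it meets every Lipschitz graph in a set of $\mathcal H^d$ measure zero.*

By (A), a Borel set is null exactly when every $X$-admissible measure vanishes on it. Hence countable unions of null sets are null, sets of $\mathcal H^d$ measure zero are null, and null sets have Lebesgue measure zero. Also, for finitely many compact sets,
$$\kappa\Big(\bigcup E_i\Big)\le C\sum\kappa(E_i). \tag{2.1}$$

For a bounded vector field $\sigma$ with compact support, put $k*\sigma=\sum k_i*\sigma_i$ and
$$M\sigma(x)=\sup_{t>0}\Big(t^{-d}\int_{B(x,t)}|\sigma|+\Big|\int_{|x-y|>t}k(x-y)\cdot\sigma(y)\,dy\Big|\Big).$$
This function is lower semicontinuous, tends to $0$ at infinity and majorizes $|k*\sigma|$. If $\mu$ is admissible with constant $1$, then $\mu\{M\sigma>\lambda\}\le C\|\sigma\|_1/\lambda$ (Nazarov–Treil–Volberg [1]; Tolsa [4], Chapter 2). So (A) gives
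$$\kappa(E)\le C\|\sigma\|_1/\lambda\qquad\text{for compact }E\subset\{M\sigma>\lambda\}. \tag{2.2}$$

### 2. c. Sobolev capacity.

Let $1<r<\infty$, and let $\operatorname{cap}_r$ be the capacity associated with $\|v\|^r=\int|v|^r+|\nabla v|^r$. "Quasi-everywhere" (q.e.) refers to it, and Sobolev functions are taken Borel and quasi-continuous. Sets of capacity zero have $\mathcal H^d$ measure zero. A set $A$ is *thin* at $x$ if
$$\int_0^1\big(t^{r-n}\operatorname{cap}_r(A\cap B(x,t))\big)^{1/(r-1)}\,dt/t<\infty .$$
We use these standard facts (Adams–Hedberg [1], Chapters 5, 6 and 9; Landkof [1], Chapter II).

**(C)** *A sequence converging in $W^{1,r}$ has a subsequence converging q.e. For open $O$, a function $u\in W^{1,r}(\mathbb R^n)$ belongs to $W^{1,r}_0(O)$ if and only if $u=0$ q.e. off $O$. A positive measure which defines a continuous functional on $W_0^{1,r}(O)$ acts on that space by integration.*

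**(D)** *Every set is non-thin at quasi-every one of its points. If $u\in W^{1,r}$, the set $\{u=0\}$ is thin at quasi-every point where $u\ne0$.*

**(E)** *Let $r\le n$ and $1<a<\min(r,2)$. For each open subset $G$ of a fixed ball there is a positive measure $\lambda$ whose potential $\theta=|x|^{a-n}*\lambda$ is at most $1$ everywhere and equals $1$ a.e. on $G$. The mass of $\lambda$ tends to $0$ with $\operatorname{cap}_r(G)$.*

### 2. d. Multipliers.

The following is the localization operator of Vitushkin [1] and Paramonov [1], with a factor which need not be continuous. For related combinations of localization and potential theory, see Davie [1] and Davie–Øksendal [1].

**Lemma.** *Let $\psi\in W^{1,1}\cap L^\infty$ have compact support, and suppose*
$$m(\psi)=\sup_x\int|\nabla\psi(y)|\,|x-y|^{-d}dy<\infty .$$
*For every $q\in X$ there is $q^\psi\in X$ with $\|\nabla q^\psi\|_\infty\le Cm(\psi)\|\nabla q\|_\infty$ and*
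$$\int\nabla q^\psi\cdot\nabla v=\int\nabla q\cdot\nabla(\psi v) \tag{2.3}$$
*for all compactly supported $v\in W^{1,1}\cap L^\infty$.*

Proof: Put $V=\nabla q$, $\psi\Delta q=\operatorname{div}(\psi V)-\nabla\psi\cdot V$ and $q^\psi=N*(\psi\Delta q)$. Since $V$ is a gradient,
$$\Delta(\psi V_i)=\sum_j\partial_j(V_i\partial_j\psi-V_j\partial_i\psi)+\partial_i(\nabla\psi\cdot V+\psi\Delta q).$$
This holds for smooth data, and in general by mollification. Convolve with $N$, and subtract the same identity for the constant field $V(x)$. For almost every $x$ we obtain
$$\nabla q^\psi(x)=\int\big[(k\cdot\nabla\psi)W+(\nabla\psi\cdot W)k-(k\cdot W)\nabla\psi\big]dy,$$
where $k=k(x-y)$, $\nabla\psi=\nabla\psi(y)$ and $W=V(x)-V(y)$. The bound follows.

Suppose $V$ has modulus of continuity $\omega$. Cutting the kernel off smoothly for $|x-y|<t$ changes the integral by at most $Cm(\psi)\omega(t)$, and leaves a continuous function vanishing at infinity. Hence $q^\psi\in C^1$. Finally, (2.3) holds for $v\in\mathcal D$ by definition, and extends by mollifying $v$. □

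## §3. Unilateral Removability.

### 3. a. The dual definition of $\kappa$.

For $\varphi\in\mathcal D$ put
$$\|\varphi\|_*=\sup\{\langle\Delta q,\varphi\rangle:\|\nabla q\|_\infty\le1\}.$$
The distributions $\Delta q$ occurring here form a symmetric, convex, weakly compact set. They are therefore all the functionals of norm at most $1$.

Let $\mathcal D_E$ be the set of $\varphi\in\mathcal D$ equal to $1$ near the compact set $E$. It is a translate of $\mathcal D(\mathbb R^n\setminus E)$, so the Hahn–Banach theorem yields
$$\kappa(E)=\inf\{\|\varphi\|_*:\varphi\in\mathcal D_E\}. \tag{3.1}$$
(For another dual description see Mas–Melnikov–Tolsa [1].) In particular, the capacity of the closed $t$-neighborhood of $E$ tends to $\kappa(E)$ as $t\to0$. By Lemma 2. d,
$$\|\chi\varphi\|_*\le Cm(\chi)\|\varphi\|_*\qquad(\chi\in\mathcal D). \tag{3.2}$$

Consider the functional $\nabla q\mapsto-\int q\,\Delta\varphi$ on continuous gradients on a large closed ball, with the supremum norm. Extending it by the Hahn–Banach theorem gives a vector measure of mass at most $\|\varphi\|_*$ and divergence $\Delta\varphi$. After mollification,
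$$\varphi_t=k*\sigma,\qquad\sigma\in\mathcal D^n,\quad\|\sigma\|_1\le\|\varphi\|_*. \tag{3.3}$$
Taking $t$ small and using (2.2), we get
$$\kappa(\{|\varphi|\ge1\})\le C\|\varphi\|_*. \tag{3.4}$$

### 3. b. Bounded cut-off functions.

**Lemma.** *For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $n$ and $\varepsilon$, with this property. If $F$ is compact and $\kappa(F)>0$, some $\Psi\in\mathcal D_F$ satisfies $|\Psi|\le1+\varepsilon$ and $\|\Psi\|_*\le C_\varepsilon\kappa(F)$.*

Proof: 1. Put $c=\kappa(F)$. We first find $\psi\in\mathcal D_F$ with
$$\|\psi\|_*+c\|\psi\|_\infty\le C_0c. \tag{3.5}$$
By the Hahn–Banach theorem, the infimum of the left member equals $\langle T,1\rangle$ for some distribution $T=\Delta q+\nu$ supported in $F$, where $\|\nabla q\|_\infty\le1$ and $\nu$ is a measure of total variation at most $c$. We must show that $\langle T,1\rangle\le Cc$.

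Mollify, and put $\gamma=\nu_t$. Then $\gamma$ is bounded and $\|\gamma\|_1\le c$. The field $k*(T_t-\gamma)$ vanishes at infinity, and by Liouville's theorem differs from $\nabla q_t$ by a constant. It is thus bounded by $2$.

We now concentrate $\gamma$ on small balls. Choose a cube so large that the part of $\gamma$ outside it creates a field at most $1$. Divide it into cubes $Q$ of side $s$. Replace $\gamma1_Q$ by the uniform density of the same total charge $c_Q$ on the concentric closed ball $B_Q$ of radius $|c_Q|^{1/d}$. Since $|c_Q|\le\|\gamma\|_\infty s^n$, we have $B_Q\subset Q$ for small $s$. Call $\gamma'$ the sum of these densities.

Each ball creates a field at most $C$. At a point $x$, the cubes within distance $ns$ therefore contribute at most $C+Cs\|\gamma\|_\infty$ to $k*(\gamma-\gamma')$. By cancellation, the other cubes contribute at most
$$Cs\int_{|x-y|>s}\frac{|\gamma(y)|}{|x-y|^{n}}\,dy\le Cs\big(\|\gamma\|_\infty\log(1/s)+\|\gamma\|_1\big).$$
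For small $s$, then, $\|k*(T_t-\gamma')\|_\infty\le C$.

Let $F_t$ be the closed $t$-neighborhood of $F$. By the definition of $\kappa$ and (2.1),
$$\langle T,1\rangle\le\|\gamma'\|_1+C\kappa\Big(F_t\cup\bigcup B_Q\Big)\le C\kappa(F_t)+C\sum|c_Q|\le C\kappa(F_t)+Cc.$$
Letting $t\to0$ proves (3.5).

2. We average, as in Bishop's construction of peak functions. Put $F_1=F$. Given $F_j$, choose $\psi_j$ satisfying (3.5) for $F_j$, and put $F_{j+1}=\{|\psi_j|\ge1\}\supset F_j$. By (3.4), $\kappa(F_{j+1})\le C\kappa(F_j)$.

If $|\psi_j(x)|>1$, then $\psi_i(x)=1$ for all $i>j$. So at each point at most one of the functions exceeds $1$ in modulus. The mean of the first $J$ of them is bounded by $1+C_0/J$, and we take $J\ge C_0/\varepsilon$. □

### 3. c. Cut-off functions bounded by one.

Put $\kappa_1(E)=\inf\{\|\varphi\|_*:\varphi\in\mathcal D_E,\ |\varphi|\le1\}$.

**Theorem.** *For every compact $E\subset\mathbb R^n$, $\kappa(E)\le\kappa_1(E)\le C\kappa(E)$.*

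Proof: By (3.1) and the remark following it, it suffices to prove the second inequality for finite unions of closed cubes of a grid of arbitrary mesh $h$. Fix a finite collection of such cubes. Let $A$ be the largest value of $\kappa_1/\kappa$ on their nonempty unions, attained at $E$. It is finite, and we shall bound it in terms of $n$.

1. *A covering.* This step is a linear form of a covering lemma of Tolsa [1]. By (3.1) and (3.3), there is a smooth compactly supported $\sigma$ with $k*\sigma=1$ on $E$ and $\|\sigma\|_1\le2\kappa(E)$. For a small $\lambda=\lambda(n)$ consider the bounded open set
$$O=\{M\sigma>\lambda\}\cup\{\operatorname{dist}(\cdot,E)<10\sqrt n\,h\}.$$
The second set is covered by boundedly many translates of $E$. By (2.1) and (2.2), every compact subset of $O$ has capacity at most $C\kappa(E)$.

Vitali's lemma gives finitely many $x_i\in E$, with radii $\rho_i=\operatorname{dist}(x_i,\mathbb R^n\setminus O)/10$, such that the balls $B_i=B(x_i,\rho_i)$ cover $E$ and the balls $\frac15B_i$ are disjoint. The balls $4B_i$ have bounded overlap, and comparable radii when they meet. Hence there are smooth $\chi_i\ge0$, supported in $2B_i$, with $|\nabla\chi_i|\le C/\rho_i$, $\sum\chi_i\le1$, and $\sum\chi_i=1$ near $E$. Note that $m(\chi_i)\le C$.

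Let $E_i$ be the union of the cubes of $E$ meeting $\overline{2B_i}$. As $\rho_i\ge\sqrt n\,h$, it lies in $\overline{3B_i}$. Choose $y_i\notin O$ with $|y_i-x_i|=10\rho_i$. For $x\in E_i$,
$$|k*(\sigma1_{\mathbb R^n\setminus4B_i})(x)|\le C\,M\sigma(y_i)\le C\lambda .$$
To see this, use $|k(x-y)|\le C\rho_i^{-d}$ for $y\in B(y_i,30\rho_i)\setminus4B_i$, and compare $k(x-y)$ with $k(y_i-y)$ outside $B(y_i,30\rho_i)$.

Fix $\lambda$ with $C\lambda<1/2$. Then $k*(\sigma1_{4B_i})>1/2$ on $E_i$, and (2.2) gives
$$\sum\kappa(E_i)\le C\sum\int_{4B_i}|\sigma|\le C\kappa(E).$$

2. *Absorption.* By the definition of $A$, there are $\varphi_i\in\mathcal D_{E_i}$ with $|\varphi_i|\le1$ and $\|\varphi_i\|_*\le2A\kappa(E_i)$. The function $\Phi=\sum\chi_i\varphi_i$ belongs to $\mathcal D_E$ and satisfies $|\Phi|\le1$. By (3.2),
$$\|\Phi\|_*\le C_1A\kappa(E).$$
Its support lies in $F=\bigcup\overline{2B_i}\subset O$. Thus $\kappa(F)\le C\kappa(E)$, with no factor $A$.

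Take $\Psi$ from Lemma 3. b for this $F$ and some $\varepsilon\in(0,1)$, and put
$$\varphi=(1-\varepsilon)\Psi+\varepsilon\Phi\in\mathcal D_E.$$
On $F$ we have $\Psi=1$, so $|\varphi|\le1$. Off $F$ we have $|\varphi|\le(1-\varepsilon)(1+\varepsilon)\le1$. Consequently
$$A\kappa(E)\le\|\varphi\|_*\le(CC_\varepsilon+\varepsilon C_1A)\kappa(E).$$
Choosing $\varepsilon=\varepsilon(n)$ with $\varepsilon C_1\le1/2$ bounds $A$. □

### 3. d. The structure of $C^1$-removable sets.

**Lemma.** *Let $E$ be compact and $C^1$-removable. There are countably many compact sets $S_i\subset E$, each contained in a Lipschitz graph, such that every compact subset of $E\setminus\bigcup S_i$ is Lip-removable.*

Proof: Take a maximal disjoint family of compact subsets of $E$ which lie in Lipschitz graphs and have positive $\mathcal H^d$ measure. By (B), each member $S$ admits a $1$-Lipschitz function $q_S$, harmonic off $S$, with $q_S(0)=0$ and $\langle\Delta q_S,1\rangle>0$.

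Suppose the family uncountable. For some $c>0$, uncountably many of these charges exceed $c$. The corresponding pairs $(S,q_S)$ lie in a compact metric space, for Hausdorff and locally uniform convergence. After discarding countably many pairs, none is isolated.

Disjointness of compact sets is an open condition. Repeatedly choosing two small balls inside each preceding ball, centered at such pairs, we obtain a continuous family $(S^\tau,q^\tau)$, $\tau\in\{0,1\}^{\mathbb N}$, of limits of pairs, with the $S^\tau\subset E$ pairwise disjoint. Each $q^\tau$ is $1$-Lipschitz, harmonic off $S^\tau$, and has charge at least $c$.

Let $q$ be the mean of the $q^\tau$ for the uniform product measure. Near any given point, all the $q^\tau$ but at most one are smooth. By dominated convergence $\nabla q$ is continuous. Since $q$ is Lipschitz and harmonic off $E$, it belongs to $C^1$. Its charge is at least $c$, which contradicts the removability of $E$. So the family is countable.

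Suppose that a compact subset of the remainder carries a Lip-admissible measure $\mu\ne0$. If $t^{-d}\mu(B(x,t))\to0$ for $\mu$-almost every $x$, a nonzero restriction of $\mu$ to a compact set is $C^1$-admissible, contrary to (A). Otherwise the upper density is bounded below on a compact set of positive $\mu$-measure in the remainder. That set has finite $\mathcal H^d$ measure and is not Lip-removable. Then (B) contradicts maximality. □

### 3. e. Subharmonic functions.

**Theorem.** *Let $E$ be compact and $X$-removable, $O$ open, and $q\in X$. Let $\nu$ be a finite signed measure with $|\nu|(E)=0$. If $\Delta q\ge\nu$ in $O\setminus E$, then $\Delta q\ge\nu$ in $O$.*

Proof: 1. Let $X=\mathrm{Lip}$. Theorem 3. c gives $\varphi_j\in\mathcal D_E$ with $|\varphi_j|\le1$ and $\|\varphi_j\|_*\to0$. By (3.2) and a diagonal choice, their supports may be made to shrink to $E$. For $0\le\zeta\in\mathcal D(O)$, the function $\zeta(1-\varphi_j)$ is nonnegative and supported in $O\setminus E$. Hence
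$$\langle\Delta q,\zeta\rangle\ge\langle\Delta q,\zeta\varphi_j\rangle+\int\zeta(1-\varphi_j)\,d\nu .$$
By (3.2) and dominated convergence, the right member tends to $\int\zeta\,d\nu$.

2. Let $X=C^1$, take the sets $S_i$ of Lemma 3. d, and let $\omega$ be the modulus of continuity of $\nabla q$. Choose $0\le\chi\le1$ equal to $1$ on the open $t$-neighborhood $U_1$ of $S_1$, supported in its $2t$-neighborhood, with $|\nabla^j\chi|\le Ct^{-j}$ for $j=1,2$. Put $q'=q+\chi(q_t-q)$. Since
$$|q_t-q|\le t\omega(t),\qquad|\nabla q_t-\nabla q|\le\omega(t),\qquad|\Delta q_t|\le C\omega(t)/t,$$
we have $\|\nabla q'-\nabla q\|_\infty\le C\omega(t)$ and
$$\Delta q'=(1-\chi)\Delta q+e,\qquad|e|\le C\omega(t)/t .$$
The function $e$ is supported in a set of volume $O(t)$.

Put $\nu'=(1-\chi)\nu+e\,dx$. Then $\Delta q'\ge\nu'$ in $(O\setminus E)\cup U_1$. Moreover $|\nu'|(E)=0$, and $\nu'\to\nu$ in total variation as $t\to0$.

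Repeat the operation with $S_2,S_3,\dots$, making the successive changes summable. In the limit we get a Lipschitz function $q''$ and a measure $\nu''$ with $|\nu''|(E)=0$, as close as we wish to $q$ and $\nu$, such that $\Delta q''\ge\nu''$ in $O\setminus E''$, where $E''=E\setminus\bigcup U_i$. This compact set is Lip-removable, so part 1 gives $\Delta q''\ge\nu''$ in $O$. Now let $q''\to q$ and $\nu''\to\nu$. □

**Corollary.** *A compact set $E\subset\mathbb R^n$ is Lip-removable (resp. $C^1$-removable) if and only if every locally Lipschitz (resp. continuously differentiable) function on an open set $O\supset E$ which is subharmonic in $O\setminus E$ is subharmonic in $O$.*

Proof: Multiply by a cut-off function equal to $1$ near $E$, and apply the theorem there with $\nu=0$. For the converse, apply the stated property to $q$ and $-q$. □

## §4. Weakening Procedures in a Bounded Open Set.

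From now on $\Omega$ is a bounded open set and $K=\mathbb R^n\setminus\Omega$.

### 4. a. Green's formula.

Define
$$W^r_X=\{u\in W^{1,r}(\mathbb R^n):\ K\cap\{u\ne0\}\text{ is null}\}.$$
By (C), this is a closed subspace containing $W_0^{1,r}(\Omega)$. It is stable under truncation and under multiplication by smooth functions. Its elements, and hence their gradients, vanish a.e. on $K$.

**Proposition.** *Let $q\in X$ be subharmonic in $\Omega$, and let $\mu$ be the measure $\Delta q|_\Omega$. For every nonnegative $u\in W^r_X$,*
$$\int_\Omega\nabla q\cdot\nabla u=-\int_\Omega u\,d\mu. \tag{4.1}$$

Proof: By monotone convergence we may assume $u$ bounded, and prove the formula for $v=(u-\varepsilon)_+$ with $\varepsilon>0$. Take $u=0$ outside $\overline\Omega$.

Let $G$ be an open set of small capacity, inside a fixed ball, such that the restriction of $u$ to its complement is continuous. Take $\theta$ and $\lambda$ from (E); if $r>n$, take $G=\emptyset$ and $\theta=0$. Up to a constant, $|\nabla\theta|$ is majorized by $|x|^{a-1-n}*\lambda$. The composition formula for Riesz kernels therefore shows that $|x|^{-d}*|\nabla\theta|$ is majorized by a multiple of $\theta$, hence bounded. The same majorization shows that $\theta\to0$ in $W^{1,1}_{\rm loc}$ as $\operatorname{cap}_r(G)\to0$.

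Lemma 2. d thus applies to $\psi=\chi(1-\theta)$, where $\chi\in\mathcal D$ equals $1$ near $\overline\Omega$. We have $\Delta q^\psi=0$ in $G$. Mollifying $\psi$ in (2.3) shows that, in $\Omega$, $\Delta q^\psi$ is a measure $\mu_\psi$ with $0\le\mu_\psi\le\mu$. Put
$$E=\{x\in K\setminus G:u(x)\ge\varepsilon\},\qquad O=\mathbb R^n\setminus\{x\in K\setminus G:u(x)\le\varepsilon\}.$$
Then $E$ is compact and $X$-removable, $O$ is bounded and open, and $O\setminus E=\Omega\cup G$.

By Theorem 3. e, $\Delta q^\psi$ is a positive measure in $O$. In particular $\mu_\psi$ is finite on compact subsets of $O$. Apply the theorem again, in relatively compact open subsets of $O$, to $-q^\psi$ and $-\mu_\psi$. It follows that $\Delta q^\psi=\mu_\psi$ in $O$.

As $v$ vanishes off $O$, (C) and (2.3) give
$$\int\nabla q\cdot\nabla\big((1-\theta)v\big)=-\int_\Omega v\,d\mu_\psi .$$
Let $\operatorname{cap}_r(G)\to0$. The left member tends to $\int\nabla q\cdot\nabla v$. The positive measures $\mu-\mu_\psi$ tend to zero as distributions in $\Omega$, hence in mass on compact subsets. So the right member tends to $-\int_\Omega v\,d\mu$. □

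### 4. b. Strong problems.

Let $H=\{\nabla w|_\Omega:w\in X\}$, with the scalar product $(\cdot|\cdot)$ of $L^2(\Omega)$, and let $\hat H$ be its closure. Fix a nonnegative $b\in X$. Put
$$P=\{\nabla w:\ w\in X,\ w\ge0\text{ in }\Omega,\ w=b\text{ on }\partial\Omega\},$$
and let $g(y)=\sup\{(x|y):x\in P\}$ for $y\in H$. Given $z\in H$, the two problems are:
$$\text{minimize }\tfrac12\|z-x\|^2\text{ over }x\in P; \tag{4.2}$$
$$\text{minimize }\tfrac12\|z-y\|^2+g(y)\text{ over }y\in H. \tag{4.3}$$

We shall compare two closed convex subsets of $\hat H$:
$$P_0=\{\nabla(b+u):u\in W_0^{1,2}(\Omega),\ u\ge-b\},\qquad P_X=\{\nabla(b+u):u\in W^2_X,\ u\ge-b\}.$$

The first is the closure of $P$. Indeed $P\subset P_0$. Conversely, a function $u$ occurring in $P_0$ is a limit of functions $u'=\max(\zeta,-b)$ with $\zeta\in\mathcal D(\Omega)$. In turn, $b+u'$ is the limit of $\chi(b+u')_t+(1-\chi)b$, where $\chi\in\mathcal D(\Omega)$, $0\le\chi\le1$, and $\chi=1$ on the support of $u'$.

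Thus $g$ may be computed with compactly supported Lipschitz functions $u\ge-b$. Large nonnegative $u$ show that $g(\nabla q)=+\infty$ unless $q$ is subharmonic in $\Omega$. In that case the supremum is approached by $u=-\chi b$, and
$$g(\nabla q)=\int_\Omega\nabla b\cdot\nabla q+\int_\Omega b\,d(\Delta q). \tag{4.4}$$
For smooth $\Omega$ and $X=C^1$ this is the boundary integral of $b$ against the normal derivative of $q$. We then recover the problems of Moreau [1], paragraph 3. c.

### 4. c. The two weak solutions.

**Theorem.** *Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $X$ be Lip or $C^1$.*

(i) *In $\hat H$, the orthogonal complement of the gradients of the functions of class $X$ harmonic in $\Omega$ is $\nabla W^2_X$.*

(ii) *For $z\in H$, the minimizing sequences of (4.2) and (4.3) converge in $\hat H$, respectively to*
$$\hat x=\operatorname{proj}(P_0;z),\qquad\hat y=z-\operatorname{proj}(P_X;z).$$

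Proof: (i) Formula (4.1), applied to $u_+$ and $u_-$, gives one inclusion. Conversely, let $V\in\hat H$ be orthogonal to these gradients. Extend it by zero and put $u=k*V\in W^{1,2}_{\rm loc}$. For $\mu\in\mathcal M_X$ supported in $K$,
$$\int u\,d\mu=-\int_\Omega V\cdot\nabla(N*\mu)=0,$$
where the first equality follows by mollifying $\mu$ and using (C). By (A), the sets $K\cap\{u>0\}$ and $K\cap\{u<0\}$ are null. So $u\in W^2_X$.

The field $V-\nabla u$ is divergence free in $\mathbb R^n$ and vanishes a.e. on $K$. It is therefore orthogonal to $H$. As it also lies in $\hat H$, it is zero.

(ii) The first limit follows from $\overline P=P_0$. For the second, extend $g$ to $\hat H$ by $+\infty$. Being positively homogeneous, it has as polar function the indicator of
$$P'=\{V\in\hat H:(V|y)\le g(y)\text{ for all }y\in H\}.$$
By (4.1) and (4.4), $P_X\subset P'$. If $V\in P'$, harmonic test functions and (i) give $V=\nabla(b+u)$ with $u\in W^2_X$. The test functions $N*\zeta$, with $0\le\zeta\in\mathcal D(\Omega)$, then give $u\ge-b$. So $P'=P_X$.

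The lower semicontinuous hull $\hat g$ of $g$ is thus the support function of $P_X$. A minimizing sequence of (4.3) also minimizes the strongly convex function $\frac12\|z-\cdot\|^2+\hat g$, so it converges to $\operatorname{prox}(\hat g;z)$. By the decomposition theorem of Moreau [2], this point is $z-\operatorname{proj}(P_X;z)$. □

### 4. d. Analytic functions.

Let $n=2$, $1<p<\infty$ and $r=p/(p-1)$; Sobolev spaces are now complex. Let $L^p_a(\Omega)$ be the space of analytic functions in $L^p(\Omega)$. For $X=\mathrm{Lip}$ put $Y=H^\infty(\Omega)$. For $X=C^1$ put $Y=A(\Omega)$, the analytic functions extending continuously to $\overline\Omega$.

**Proposition.** *The annihilator of $Y$ in $L^r(\Omega)$ is $\bar\partial W^r_X$.*

Proof: Let $h$ annihilate $Y$. Extend it by zero and put $u=(\pi z)^{-1}*h\in W^{1,r}_{\rm loc}$, so that $\bar\partial u=h$. The Cauchy transform of any $\mu\in\mathcal M_X$ supported in $K$ belongs to $Y$, whence $\int u\,d\mu=0$. Applying (A) to the real and imaginary parts, as in 4. c, gives $u\in W^r_X$.

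For the converse, extend $f\in Y$ to a bounded (resp. continuous) function with compact support. It suffices to treat bounded $u\ge0$ in $W^r_X$. With $v,\psi,E,O$ as in 4. a, put
$$f^\psi(z)=\frac1\pi\int\frac{f(z)-f(\zeta)}{z-\zeta}\,\bar\partial\psi(\zeta)\,dA(\zeta).$$
As in 2. d, this function is bounded (resp. continuous), and $\bar\partial f^\psi=\bar\partial(\psi f)-f\bar\partial\psi$. It is therefore analytic in $\Omega\cup G=O\setminus E$. By (A) and the local character of removability, it is analytic in $O$. Since $v\in W_0^{1,r}(O)$,
$$\int f\,\bar\partial(\psi v)=\int f^\psi\,\bar\partial v=0.$$
Let $\operatorname{cap}_r(G)\to0$, and then $\varepsilon\to0$. □

## §5. The Case of Agreement.

### 5. a. The reduced capacity.

For a bounded Borel set $A$ define
$$\operatorname{cap}^X_r(A)=\inf\{\|v\|^r:\ v\in W^{1,r}(\mathbb R^n),\ A\cap\{v<1\}\text{ is null}\}.$$
It is also the value of an equilibrium problem:
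$$\operatorname{cap}^X_r(A)^{1/r}=\sup\{\mu(A):\ \mu\in\mathcal M_X,\ \operatorname{supp}\mu\subset A,\ \|\mu\|_{(W^{1,r})'}\le1\}. \tag{5.1}$$

To prove this, call the right member $s$. Theorem 3. e, applied to $-N*\mu$, shows that elements of $\mathcal M_X$ vanish on null sets. This gives $\ge$. If $s=0$, then $A$ is null by (A). Otherwise the probability measures of $\mathcal M_X$ supported in $A$ form a convex set at distance $1/s$ from the origin of $(W^{1,r})'$. Separation gives $v$ with $\|v\|\le s$ and $\int v\,d\mu\ge1$ for all of them. By (A), $A\cap\{v<1\}$ is null, which gives $\le$.

**Remark.** The supremum is unchanged if $\mathcal M_X$ is replaced by a larger class of measures vanishing on null sets. For $n=2$ and $X=\mathrm{Lip}$, one may take the measures of linear growth and finite Menger curvature (Tolsa [4], Chapters 3 and 4). Condition (1.1) is then expressed in metric terms alone.

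### 5. b. Necessary and sufficient conditions.

**Theorem.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded and open, let $X$ be Lip or $C^1$, and let $1<r<\infty$. The following assertions are equivalent:*

(i) *$W^r_X=W_0^{1,r}(\Omega)$.*

(ii) *$\operatorname{cap}^X_r(B\setminus\Omega)=\operatorname{cap}_r(B\setminus\Omega)$ for every open ball $B$.*

(iii) *Condition (1.1) holds.*

*For $r=2$, and any fixed nonnegative $b\in X$, they are equivalent to each of:*

(iv) *The weak solutions of (4.2) and (4.3) satisfy $\hat x+\hat y=z$ for every $z\in H$.*

(v) *Every variational solution of Dirichlet's problem in $\Omega$ with data in $W^{1,2}(\mathbb R^n)$ is a limit, in the Dirichlet seminorm on $\Omega$, of functions of class $X$ harmonic in $\Omega$.*

*For $n=2$ and $p=r/(r-1)$, they are equivalent to:*

(vi) *$H^\infty(\Omega)$ (if $X=\mathrm{Lip}$), or $A(\Omega)$ (if $X=C^1$), is dense in $L^p_a(\Omega)$.*

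Proof: Assume (i), and let $v\ge1$ on $B\setminus\Omega$ outside a null set. For $\zeta\in\mathcal D(B)$, the function $\zeta(1-v)_+$ lies in $W^r_X$, so it vanishes q.e. on $K$. Hence $v\ge1$ q.e. on $B\setminus\Omega$, which proves (ii).

The first part of (D) shows that (ii) implies (iii).

Assume (iii), and let $u\in W^r_X$. For every ball $B$,
$$\operatorname{cap}^X_r(B\setminus\Omega)\le\operatorname{cap}_r(B\cap\{u=0\}).$$
So $\{u=0\}$ is non-thin at quasi-every point of $\partial\Omega$, and (D) gives $u=0$ q.e. there. Outside $\overline\Omega$, $u$ vanishes a.e., hence q.e. Thus (i) holds.

Let $r=2$. By Theorem 4. c, (iv) says that the projections on $P_0$ and $P_X$ agree on $H$. By continuity, this means $P_0=P_X$. This equality follows from (i). It also implies (i), since $W^2_X$ is spanned by its nonnegative elements, and these are determined by their gradients in $\Omega$.

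The gradients of the solutions in (v) are dense in the orthogonal complement of $\nabla W_0^{1,2}(\Omega)$ in $\hat H$. So (v) is equivalent to (i), by the first part of Theorem 4. c.

Finally, by Weyl's lemma and the Calderón–Zygmund inequality, the annihilator of $L^p_a(\Omega)$ is $\bar\partial W_0^{1,r}(\Omega)$ (Havin [1]). Since $\bar\partial$ is injective on compactly supported functions, Proposition 4. d shows that (vi) is equivalent to (i). □

**Corollary 1.** *For bounded open $\Omega\subset\mathbb C$ and $1<p<\infty$, the density of $H^\infty(\Omega)$ in $L^p_a(\Omega)$ is invariant under bi-Lipschitz homeomorphisms of the plane. So is the density of $A(\Omega)$.*

Proof: Such maps preserve $W^{1,r}$ and quasi-continuity. By Tolsa [3] they preserve both kinds of null sets. Hence they preserve (i). □

**Corollary 2.** *Let $F:\Omega\to\Omega'$ be a conformal bijection between bounded open subsets of $\mathbb C$. Then $H^\infty(\Omega)$ is dense in $L^2_a(\Omega)$ if and only if $H^\infty(\Omega')$ is dense in $L^2_a(\Omega')$.*

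Proof: Take $X=\mathrm{Lip}$, extend $F$ by zero, and let $u\in W^2_X$ be real and bounded. Proposition 4. d, applied to $\zeta u$ for $\zeta\in\mathcal D$, gives $\bar\partial(Fu)=F\bar\partial u$ in the whole plane. Hence $Fu\in W^{1,2}(\mathbb C)$, and
$$0=\int\big(\partial(Fu)\,\bar\partial u-\bar\partial(Fu)\,\partial u\big)=\tfrac12\int_\Omega F'\,\bar\partial(u^2).$$
These squares span a dense subspace of $W^2_X$. Indeed their span contains the products $u\min(ju,1)$, which tend to $u$ when $u\ge0$.

So $F'$ lies in the closure of $H^\infty(\Omega)$, which is an $H^\infty(\Omega)$-module. The unitary map $f\mapsto(f\circ F)F'$ therefore sends $H^\infty(\Omega')$ into this closure. Thus density in $\Omega'$ implies density in $\Omega$. The converse is symmetric. □

### 5. c. Special cases and an example.

**Special Case 1.** Suppose that $\partial\Omega$ has $\sigma$-finite $\mathcal H^d$ measure. For $X=C^1$ it is null, since measures of zero density vanish on it. Condition (ii) then becomes the classical stability condition
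$$\operatorname{cap}_r(B\setminus\overline\Omega)=\operatorname{cap}_r(B\setminus\Omega).$$
For $X=\mathrm{Lip}$, (B) shows that the null subsets of $\partial\Omega$ are the purely unrectifiable ones. The dual method then enforces the boundary condition outside $\overline\Omega$, and $\mathcal H^d$-almost everywhere on the rectifiable part of $\partial\Omega$.

**Special Case 2.** Let $\Omega$ be a disc slit along a Koch arc, with $X=C^1$ and $r=2$. The natural measure of the arc is Ahlfors regular of dimension greater than $1$, so its restrictions to compact sets belong to $\mathcal M_X$. Its normalized restriction to a disc of radius $t$ centered on the arc has logarithmic energy $O(\log(1/t))$. By (5.1), the integral (1.1) diverges at every point of the arc. It plainly diverges on the circle. The weak solutions therefore agree, although the stability condition of Special Case 1 fails.

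**Example.** Moreau [1] assumes that the indicator of $P$ and $g$ are mutually polar on $H$. By the proof of Theorem 4. c, this means $P_X\cap H=P$.

This equality holds whenever $\Omega$ is connected and no open ball centered on $\partial\Omega$ meets $K$ in a null set. Indeed, let $\nabla w=\nabla(b+u)$ with $w\in X$ and $u\in W^2_X$. After adjusting a constant, $u=(w-b)1_\Omega$ a.e. If $w\ne b$ at a boundary point, then on a small ball $B$ about it $1_\Omega=u/(w-b)$ is a Sobolev function, hence equal to $1$ a.e. Then $u\ne0$ q.e. in $B$, so $B\cap K$ is null, a contradiction.

Now take a compact $Z\subset B(0,\frac12)$ with $\mathcal H^d(Z)=0$ and $\operatorname{cap}_2(Z)>0$. Take disjoint closed balls $B_j\subset B(0,\frac12)\setminus Z$, accumulating exactly on $Z$, with $\sum\operatorname{cap}_2(B_j)<\operatorname{cap}_2(Z)$. Put
$$\Omega=B(0,1)\setminus\Big(Z\cup\bigcup B_j\Big).$$
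For either class $X$, the two functions are mutually polar by the preceding argument. But (ii) fails for $B(0,\frac12)$. The cavitation problem itself thus provides a mutually polar pair whose two weak solutions disagree for some $z\in H$.

## References

Adams, D. R., Hedberg, L. I. [1] *Function Spaces and Potential Theory*, Springer, 1996.

Bagby, T. [1] Quasi topologies and rational approximation, J. Funct. Anal. 10 (1972).

David, G., Mattila, P. [1] Removable sets for Lipschitz harmonic functions in the plane, Rev. Mat. Iberoamericana 16 (2000).

Davie, A. M. [1] Analytic capacity and approximation problems, Trans. Amer. Math. Soc. 171 (1972).

Davie, A. M., Øksendal, B. [1] Analytic capacity and differentiability properties of finely harmonic functions, Acta Math. 149 (1982).

Havin, V. P. [1] Approximation in the mean by analytic functions, Soviet Math. Dokl. 9 (1968).

Hedberg, L. I. [1] Approximation in the mean by analytic functions, Trans. Amer. Math. Soc. 163 (1972). [2] Non-linear potentials and approximation in the mean by analytic functions, Math. Z. 129 (1972).

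Keldysh, M. V. [1] On the solvability and stability of the Dirichlet problem, Uspekhi Mat. Nauk 8 (1941).

Landkof, N. S. [1] *Foundations of Modern Potential Theory*, Springer, 1972.

Mas, A., Melnikov, M., Tolsa, X. [1] A dual characterization of the $C^1$ harmonic capacity and applications, Duke Math. J. 153 (2010); arXiv:0903.3616.

Moreau, J. J. [1] Weak and strong solutions of dual problems, in *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971. [2] Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965).

Nazarov, F., Tolsa, X., Volberg, A. [1] The Riesz transform, rectifiability, and removability for Lipschitz harmonic functions, Publ. Mat. 58 (2014).

Nazarov, F., Treil, S., Volberg, A. [1] Weak type estimates and Cotlar inequalities for Calderón–Zygmund operators on nonhomogeneous spaces, Internat. Math. Res. Notices (1998).

Paramonov, P. V. [1] On harmonic approximation in the $C^1$-norm, Math. USSR-Sb. 71 (1992).

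Ruiz de Villa, A., Tolsa, X. [1] Characterization and semiadditivity of the $C^1$-harmonic capacity, Trans. Amer. Math. Soc. 362 (2010).

Shapiro, V. L. [1] Subharmonic functions and Hausdorff measure, J. Differential Equations 27 (1978).

Tolsa, X. [1] Painlevé's problem and the semiadditivity of analytic capacity, Acta Math. 190 (2003). [2] The semiadditivity of continuous analytic capacity and the inner boundary conjecture, Amer. J. Math. 126 (2004). [3] Bilipschitz maps, analytic capacity, and the Cauchy integral, Ann. of Math. 162 (2005). [4] *Analytic Capacity, the Cauchy Transform, and Non-homogeneous Calderón–Zygmund Theory*, Birkhäuser, 2014.

Vitushkin, A. G. [1] The analytic capacity of sets in problems of approximation theory, Russian Math. Surveys 22 (1967).

Volberg, A. [1] *Calderón–Zygmund Capacities and Operators on Nonhomogeneous Spaces*, CBMS 100, Amer. Math. Soc., 2003.
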